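# Minimax Optimal Natural Policy Gradient for Average Reward Non-Stationary RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning (RL) over $T$ steps in a Markov Decision Process (MDP) with $S$ states and $A$ actions whose rewards and transitions drift by a total of $\Delta_T$. Jali et al. (2025) proved a dynamic regret of $\tilde O(\sqrt{SA}\,\Delta_T^{1/6}T^{5/6})$ for a natural actor-critic under uniform ergodicity. We give a model-free natural actor-critic with dynamic regret $\tilde O(H^{2/3}(SA\Delta_T)^{1/3}T^{2/3})$ plus lower-order terms. It needs only a bound $H$ on the span of the optimal bias, and it is not given $\Delta_T$. The leading term matches the lower bound in all five parameters. To our knowledge no earlier algorithm, model-based or not, was known to do so. A second tuning is within a factor $\tilde O(H^{1/3})$ of the lower bound with no burn-in. The main tool is a critic that learns against a fixed target gain, so that its value estimates only decrease and can be tracked by a dyadic sum of their decrements.

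## 1 Introduction

An RL agent learns to act from the rewards and transitions that it observes. Many of the systems it may control, such as a job scheduler or a warehouse, run without episodes, and their demand and costs change while they run. They are naturally modeled by average-reward MDPs with time-varying parameters, and the agent is judged against the best policy of each moment.

Jali et al. (2025) gave the first model-free policy-based algorithm for this problem, NS-NAC. Its regret bound scales as $\Delta_T^{1/6}T^{5/6}$, while the lower bound of Mao et al. (2021) scales as $\Delta_T^{1/3}T^{2/3}$. Model-based methods reach the latter exponents (Ortner et al., 2020; Wei & Luo, 2021). However, they store a transition model, and their bounds exceed the lower bound by powers of $S$ and of the diameter. We close both gaps.

**Our Contributions.**

1. We introduce Target Natural Actor-Critic (T-NAC), a single-loop method that nearly earns any attainable target gain in a slowly drifting MDP. It needs no ergodicity, no coverage condition and no state resets.
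2. We build on it an algorithm, NS-T-NAC, that does not know the variation budget (Theorem 6.1). With one tuning its regret is $\tilde O(H(SA\Delta_T)^{1/3}T^{2/3}+H\sqrt{SAT})$ for all parameter values. With another, the leading term is $\tilde O(H^{2/3}(SA\Delta_T)^{1/3}T^{2/3})$. This is optimal even among the MDPs allowed by Jali et al. (Theorem 6.2).
3. For stationary weakly communicating MDPs we obtain regret $\tilde O(\sqrt{HSAT}+H^3S^3A)$ with $\tilde O(SA)$ memory. The best earlier model-free $\sqrt T$ bound that we know of is $\tilde O(HS^5A^2\sqrt T)$ (Zhang & Xie, 2023).

## 2 Related Work

**Non-Stationary RL.** The table lists leading terms in the average-reward setting, up to logarithms. Here $D$ is the largest diameter, and one may always take $H=D+1$.

| Work | Dynamic regret | Prior knowledge | Model-free, policy-based |
|---|---|---|---|
| Ortner et al. (2020) | $DSA^{1/2}\Delta_T^{1/3}T^{2/3}$ | variation | no |
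| Cheung et al. (2020) | $DS^{2/3}A^{1/2}\Delta_T^{1/4}T^{3/4}$ | none | no |
| Wei & Luo (2021) | $DS^{2/3}A^{1/3}\Delta_T^{1/3}T^{2/3}$ | $D$ or $\Delta_T$ | no |
| Jali et al. (2025) | $S^{1/2}A^{1/2}\Delta_T^{1/6}T^{5/6}$, times ergodicity constants | bound on values | yes |
| This work | $H^{2/3}S^{1/3}A^{1/3}\Delta_T^{1/3}T^{2/3}$ | $H$ | yes |
| Lower bound, Mao et al. (2021) | $D^{2/3}S^{1/3}A^{1/3}\Delta_T^{1/3}T^{2/3}$ | | |

Fei et al. (2020) study policy optimization in non-stationary episodic MDPs. Gerogiannis et al. (2026) treat piecewise stationary episodic MDPs and report flaws in the analysis of Wei & Luo. Our proofs do not rely on that analysis.

**Non-Stationary Bandits.** The rate $\Delta_T^{1/3}T^{2/3}$ goes back to Besbes et al. (2014). Random re-exploration at many time scales was developed by Auer et al. (2019) and Chen et al. (2019), and extended to RL by Wei & Luo (2021). Our schedule of probes is taken from these works.

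**Algorithms for Stationary RL.** Model-based methods attain the minimax regret $\tilde O(\sqrt{HSAT})$ (Zhang & Ji, 2019; Boone & Zhang, 2024; Zamir et al., 2026). Policy-based methods attain $\sqrt T$ regret in ergodic MDPs (Wei et al., 2020). Optimal model-free sample complexity was obtained recently with a simulator (Zurek & Chen, 2026; arXiv:2612.20059), a setting in which exploration is not needed.

We borrow several ingredients. The actor is the entropy-regularized natural policy gradient of Cen et al. (2022). Capping values by a span bound follows Fruit et al. (2018). Learning against a target gain is studied as satisficing by Hajiabolhassan & Ortner (2023). Estimating differences of monotone value functions appears in Sidford et al. (2018), Zhang et al. (2020) and Jin et al. (2024), and we arrange these differences like the binary counter of Dwork et al. (2010). Zhang & Xie (2023) bound the variance of such differences through Bellman errors, as we do in Lemma B.4.

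## 3 Problem Setting

**Notation.** We write $[T]=\{0,\dots,T-1\}$, $[y]_+=\max\{y,0\}$ and $[y]_-=[-y]_+$. For a pair $x=(s,a)$, let $P_xf=\sum_{s'}P(s'|x)f(s')$. For kernels, $\|P-P'\|_\infty=\max_x\|P_x-P'_x\|_1$. We assume $A,T\ge2$ and set
$$\iota=\lceil10\ln(2SAT)\rceil,\qquad \ell=\lceil\log_2(T+1)\rceil.$$
The symbols $\tilde O$ and $\lesssim$ hide absolute constants and powers of $\iota$ only.

### 3.1 Preliminaries: Stationary RL

In a weakly communicating MDP $(\mathcal S,\mathcal A,P,r)$, the optimal average reward, or gain, $J^\star$ and a bias function $h$ satisfy
$$J^\star+h(s)=\max_a\{r(s,a)+P_{s,a}h\}\quad\text{for all }s \tag{1}$$
(Puterman, 1994). Given action values $Q$, a natural gradient step for a tabular softmax policy, with step-size $\beta$ and entropy weight $\tau$, is $\pi'(a|s)\propto\pi(a|s)^{1-\beta\tau}e^{\beta Q(s,a)}$.

### 3.2 Non-Stationary RL

A sequence $(P_t,r_t)_{t\in[T]}$ is fixed in advance. At time $t$ the agent plays $a_t$ in state $s_t$, receives $R_t\in[0,1]$ with conditional mean $r_t(s_t,a_t)$, and moves to $s_{t+1}\sim P_t(\cdot|s_t,a_t)$. After rescaling, this includes the bounded deterministic rewards of Jali et al. With $J_t^\star$ the optimal gain of $(P_t,r_t)$,
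$$\text{Dyn-Reg}(T)=\mathbb E\sum_{t\in[T]}(J_t^\star-R_t).$$

The variation budgets are $\Delta_{R,T}=\sum_t\|r_{t+1}-r_t\|_\infty$, $\Delta_{P,T}=\sum_t\|P_{t+1}-P_t\|_\infty$ and $\Delta_T=\Delta_{R,T}+\Delta_{P,T}$. For an interval $I$ and the span bound $H$ of Assumption 5.1, let
$$\Delta(I)=\sum_{t,\,t+1\in I}\big(\|r_{t+1}-r_t\|_\infty+H\|P_{t+1}-P_t\|_\infty\big),\qquad \Delta=\Delta([T])\le H\Delta_T.$$
Let $L$ be one plus the number of times the MDP changes.

**Challenges due to Non-Stationarity.**

- *Tracking values.* A model-free critic evaluates each sample under the value estimate of that moment. Old samples are therefore biased, while recent samples are few.
- *Exploring for change.* A discarded policy may become good at an unknown time and by an unknown margin.

## 4 Algorithm: T-NAC

A *copy* of T-NAC has a target gain $g$, an accuracy $\epsilon$ and a length $n$. It counts its own steps by $k=0,1,\dots$, and at step $k$ it sees $(s_k,a_k,R_k,s_k')$. It may be paused and later resumed in another state. A *stint* is a maximal run of consecutive times at which it acts.

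The value estimates will satisfy $H=V_0\ge V_1\ge\dots\ge0$. A *block* of level $j$ is an interval of steps $B=[v,v+2^j)$, where $v$ is an odd multiple of $2^j$. Its *decrement* is
$$D_B=V_{v-2^j}-V_v\ge0,\qquad\text{with } b_B=\|D_B\|_\infty.$$
A step $k$ lies in one block for each digit 1 in its binary expansion, and telescoping gives
$$V_k=H-\sum_{B\ni k}D_B. \tag{2}$$

The decrement $D_B$ is known when $B$ begins, so every sample in $B$ can be used to estimate $P_xD_B$. Let $\nu=\nu_{B,k}(x)$ be the number of visits to $x$ in $B$ before step $k$. Let $\bar X$ and $\hat\sigma^2$ be the empirical mean and variance, both normalized by $\nu$, of $D_B(s')$ over these visits. Define
$$\hat D_{B,k}(x)=\Big[\bar X-6\hat\sigma\sqrt{\iota/\nu}-4b_B\iota/\nu\Big]_+,$$
with value $0$ if $\nu=0$.

Let $N_k(x)$ count all visits to $x$ before step $k$. Let $\hat r_k(x)$ be their mean reward plus $\sqrt{\iota/N_k(x)}$, or $1$ if there are none. The critic's optimistic one-step estimate is
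$$\hat Q_k(x)=\hat r_k(x)-g+H-\sum_{B\ni k}\hat D_{B,k}(x). \tag{3}$$

> **Algorithm 1: T-NAC$(g,\epsilon,n)$**
>
> Set $\alpha=\epsilon/A$, $\beta=(\ln A)/A$, $Q_0\equiv H$, $V_0\equiv H$, and $\pi_0$ uniform. At step $k$, update only the entries of the current state $s=s_k$:
>
> 1. *Critic:* $Q_{k+1}(s,a)=\min\{Q_k(s,a),\hat Q_k(s,a)\}$ for all $a$.
> 2. *Actor:* $\pi_{k+1}(a|s)\propto\pi_k(a|s)^{1-\alpha}\exp(\beta Q_{k+1}(s,a))$.
> 3. *Evaluation:* with $\bar Q_k=\sum_a\pi_{k+1}(a|s)Q_{k+1}(s,a)$, set $V_{k+1}(s)=\max\{0,\ V_k(s)-\alpha[V_k(s)-\bar Q_k]_+\}$.
> 4. Play $a_k\sim\pi_{k+1}(\cdot|s)$ and observe $R_k,s_k'$.
> 5. *Quit* if the *deficit* $\sum_{k'\le k}(g-R_{k'})$ exceeds $10n\epsilon+3HG$, where $G$ is the number of stints so far.

The critic averages over the actor's policy and never maximizes over actions. Besides $Q,V,\pi$ and the reward statistics, a copy stores $\ell$ snapshots of $V$ and three running sums per pair and level. This is $O(SA\log T)$ numbers.

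## 5 Regret Analysis: T-NAC

### 5.1 Assumptions

**Assumption 5.1 (Bounded span).** A number $H\ge1$ is known such that, for every $t$, equation (1) for $(P_t,r_t)$ has a solution $(J_t^\star,h_t)$ with $1\le h_t\le H$.

Communicating MDPs of diameter at most $D$ satisfy this with $H=D+1$ (Bartlett & Tewari, 2009).

The assumption also follows from the uniform ergodicity used by Jali et al. Suppose that under every policy the $i$-step state distribution is within $m_0\varrho^i$ of stationarity in total variation. Then (1) is solvable. Iterating it along a greedy policy gives $h(s)-h(s')\le\sum_i2m_0\varrho^i$, so $H=1+2m_0/(1-\varrho)$ suffices. We do not need their lower bound on ratios of stationary distributions. The input $H$ plays the role of their projection radius.

### 5.2 Bounds on Regret

Define
$$\kappa_1(\epsilon)=H^2SA,\qquad\kappa_2(\epsilon)=\min\{H^2SA,\ HSA+H^3S^3A\epsilon\}.$$

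**Theorem 5.2.** *Under Assumption 5.1, the following holds for every sufficiently large absolute constant $c_0$. Let $\epsilon\in(0,1]$ and $n\ge c_0\iota^6\kappa_2(\epsilon)/\epsilon^2$. Let the interval $I\subseteq[T]$ and the target $g$ satisfy*
$$|I|\le n,\qquad\Delta(I)\le\epsilon/(c_0\iota),\qquad g\le J^\star_{\min I}-2\epsilon.$$
*Start T-NAC$(g,\epsilon,n)$ at time $\min I$ after any history, and pause and resume it by any non-anticipating rule. With probability at least $1-(2SAT)^{-5}$, its deficit stays at most $10n\epsilon+3HG$ throughout $I$, so it does not quit in $I$.*

The proof is in Appendix B.

## 6 Parameter-Free Algorithm: NS-T-NAC

By Theorem 5.2, a copy that quits is evidence that its target was too high or that the MDP has moved. We use this to locate the optimal gain by bisection and to detect change. As in Jali et al., "parameter-free" means that the variation budget is not an input.

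Choose $\kappa\in\{\kappa_1,\kappa_2\}$. For $i\ge0$ let
$$w_i=(3/4)^i,\qquad\epsilon_i=\frac{w_i}{400\iota^2},\qquad n_i=\text{the least power of two}\ \ge\frac{c_0\iota^6\kappa(\epsilon_i)}{\epsilon_i^2}.$$
A copy of *scale* $i$ is T-NAC$(g,\epsilon_i,n_i)$. It is live during a *window* of $n_i$ consecutive times unless it quits. It *survives* if it reaches the end of its window without quitting.

> **Algorithm 2: NS-T-NAC**
>
> Repeat *epochs* until time $T$. An epoch sets $U_0=1$ and runs *phases* $i=0,1,\dots$ of $n_i$ times each. In phase $i$:
>
> 1. Start two copies of scale $i$ whose window is the phase: a *test* with target $U_i-w_i/2$ and a *base* with target $U_i-2w_i$.
> 2. For each $j<i$, cut the phase into windows of length $n_j$. At the start of each, independently with probability $w_i/w_j$, start a *probe* of scale $j$ with target $U_i+w_j$.
> 3. At each time, the live copy of smallest scale acts, with the test preferred to the base.
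> 4. If the base quits or a probe survives, *restart*: discard all copies and begin a new epoch.
> 5. At the end of the phase, set $U_{i+1}=U_i-w_i/4$ if the test quit, and $U_{i+1}=U_i$ otherwise.

Only $O(\log T)$ copies are live at once, so the memory is $O(SA\log^2T)$.

**Theorem 6.1 (Main result).** *Let Assumption 5.1 hold, and recall that $\Delta=\Delta_{R,T}+H\Delta_{P,T}\le H\Delta_T$. Algorithm 2 is given neither $\Delta$ nor $L$.*

*(a) With $\kappa=\kappa_1$,*
$$\text{Dyn-Reg}(T)\le\tilde O\Big(\min\Big\{(H^2SA\Delta)^{1/3}T^{2/3}+H\sqrt{SAT},\ \ H\sqrt{SALT}\Big\}\Big).$$

*(b) With $\kappa=\kappa_2$,*
$$\text{Dyn-Reg}(T)\le\tilde O\Big((HSA\Delta)^{1/3}T^{2/3}+\sqrt{HSAT}+H^2\sqrt{S^3A\Delta T}+H^3S^3A\Big).$$

*Both bounds also hold for $\sum_t(J_t^\star-R_t)$ with probability at least $1-1/T$.*

The proof is in Appendix C. The next statement is a variant of the lower bound of Mao et al. (2021). We prove it in Appendix D to show that the assumptions of Jali et al. do not permit a better rate.

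**Theorem 6.2.** *Let $S$ be even, $A\ge2$, $H\ge4$ and $0<\Delta_T\le T/(H^2SA)$. For every algorithm there is an instance satisfying Assumption 5.1, with variation at most $\Delta_T$, on which*
$$\text{Dyn-Reg}(T)=\Omega\big(H^{2/3}(SA\Delta_T)^{1/3}T^{2/3}\big).$$
*The instance is uniformly ergodic with $m_0=2$ and $\varrho=1-2/H$, and any two of its stationary distributions have pointwise ratio at least $2/3$.*

**Gap between Bounds.** If $1\le\Delta_T\le T/(H^{11}S^7A)$, substituting $\Delta\le H\Delta_T$ in (b) makes the first term the largest. Theorems 6.1(b) and 6.2 then agree up to logarithms. On the larger range $1\le\Delta_T\le T/(H^2SA)$, at whose upper end regret is already linear, bound (a) is optimal in $S,A,\Delta_T,T$ and loses a factor $H^{1/3}$. For $\Delta=0$, the leading term of (b) matches the lower bound of Jaksch et al. (2010).

## 7 Proof Sketch of Theorem 6.1

**Regret Decomposition.** In a phase we write $J_t^\star-R_t=(J_t^\star-U_i)+(U_i-R_t)$. The quitting rule bounds the second part. The first part cannot stay large for long, because a probe would survive and force a restart. Conversely, a restart certifies variation. Both claims rest on Theorem 5.2.

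**Actor (Proposition B.1).** A log-partition Lyapunov function shows that $V_k$ stays above $h-\epsilon$. The actor's lag behind the critic is paid for by decreases of $V_k$, which total at most $SH$.

**Critic (Proposition B.2).** A decrement with mean $\mu$ is estimated from $\nu$ samples with error about $\sqrt{H\mu/\nu}$. The decrements of one level sum to at most $H$, so each level costs $H\sqrt{SAn}$, however many blocks it has.

Saving a further $\sqrt H$ requires attention only to blocks with $b_B>1$. Such a decrement has small variance along the *earlier* trajectory. This controls every pair that was already well visited. Any other pair doubles its visit count, which happens at most $\ell$ times.

**Markovian Noise (Proposition B.3).** Up to noise and the cost of pauses, the deficit is the sum of the critic's Bellman errors. A total variance argument bounds the noise.

## 8 Conclusion

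A model-free policy-based method can attain the minimax dynamic regret in average-reward MDPs without knowing the variation budget. Our result concerns a new tabular algorithm and does not decide the true rate of NS-NAC itself. We have not optimized constants or logarithms. It remains open to remove the lower-order terms in Theorem 6.1(b) and the need to know $H$.

## Appendix A Notation

Fix a copy as in Theorem 5.2. If $g\le0$ its deficit is never positive, so assume $g>0$. Let $(P,r,J,h)$ be the kernel, reward, optimal gain and bias at time $\min I$. Put $\delta=\epsilon/(c_0\iota)$, $\rho=n\epsilon$ and $x_k=(s_k,a_k)$.

The true mean reward $r^k$ and next-state law $P^k$ at step $k$ satisfy
$$|r^k-r(x_k)|\le\delta,\qquad|P^kf-P_{x_k}f|\le\|f\|_\infty\delta/H. \tag{4}$$
Since $\kappa_2\ge HSA$,
$$\iota^6HSA/\epsilon\le\rho/c_0,\qquad\iota^3\sqrt{HSAn}\le\rho/\sqrt{c_0},\qquad n\delta\le\rho/c_0. \tag{5}$$

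Consider the first $m$ steps that the copy takes in $I$, and let $G$ be their number of stints. All claims hold simultaneously for all such $m$. Blocks are truncated to $[0,m)$, and empty ones are ignored. Define
$$q_k(x)=r(x)-g+P_xV_k,\qquad e_k(f)=f(s_k)+g-r(x_k)-P_{x_k}f,$$
$$e_k=e_k(V_k)=V_k(s_k)-q_k(x_k),\qquad E^\pm=\sum_{k<m}[e_k]_\pm,\qquad Z_k=V_k(s_k)+\epsilon-Q_{k+1}(x_k),$$
$$F=H\sqrt{Sn\iota}+n\delta+HG,\qquad M=E^++E^-+\rho+HG+H\sqrt{Sn\iota}\ \ge F.$$
Note that $q_k$ is nonincreasing in $k$.

For a block $B=[v,v+2^j)$, let $u_B=v-2^j$, and let $\nu_B(x)$ count all visits to $x$ in $B$. Let $\mu_B(x)$ and $\sigma_B^2(x)$ be the mean and variance of $D_B$ under $P_x$. Set
$$\omega_{B,k}(x)=\min\Big\{\mu_B(x),\ \frac{\sigma_B(x)}{\sqrt{\nu_{B,k}(x)+1}}+\frac{b_B}{\nu_{B,k}(x)+1}\Big\}.$$
The letter $C$ denotes absolute constants that may change between lines and do not depend on $c_0$.

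## Appendix B Regret Analysis: T-NAC

**Proof of Theorem 5.2.** The *good event* is the intersection of:

- the events of Lemmas B.5 and B.6;
- the event of Lemma B.7 for $f_k=V_k$;
- the event of Lemma B.8(b) for the variables $Z_k$, which lie in $[0,\iota H]$ (see Proposition B.1);
- the Azuma–Hoeffding bounds $\sum_{k<m}(r^k-R_k)\le\sqrt{n\iota}$ for all $m$.

It fails with probability at most $20SAT^2e^{-\iota}\le(2SAT)^{-5}$. On this event, (4), (5) and Propositions B.3 and B.2 give
$$\sum_{k<m}(g-R_k)\le\rho+\sum_{k<m}(g-r(x_k))\le2\rho+2HG+E^+-E^-\le10\rho+3HG.\qquad\blacksquare$$

Statements B.1–B.4 are made on the good event. Their logical order is B.1, B.3, B.4, B.2.

### B.1 Actor

**Proposition B.1.** *(i) For all $k<m$ and $x=(s,a)$,*
$$V_k(s)\ge\min\{H,q_k(x)\}-2\epsilon\qquad\text{and}\qquad P_xV_k-V_k(s)\le1.$$
*(ii) Each $Z_k$ is nonnegative, and $\sum_{k<m}Z_k\le3\rho$.*

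*Proof.* Let $\tau=\alpha/\beta=\epsilon/\ln A$. Define $\theta_0\equiv H$ and
$$\theta_{k+1}(s_k,\cdot)=(1-\alpha)\theta_k(s_k,\cdot)+\alpha Q_{k+1}(s_k,\cdot),$$
with the other rows unchanged. Then $\pi_k(a|s)\propto e^{\theta_k(s,a)/\tau}$. Since $Q_k$ is nonincreasing, induction gives $\theta_k\ge Q_k$ and $\theta_{k+1}\le\theta_k$. Let
$$\Phi_k(s)=\tau\ln\sum_ae^{\theta_k(s,a)/\tau}=\max_p\{\langle p,\theta_k(s,\cdot)\rangle+\tau\,\mathrm{Ent}(p)\},$$
where $\mathrm{Ent}\le\ln A$ is the entropy. The maximum over distributions $p$ is attained at $\pi_k(\cdot|s)$.

We claim that, on every sample path,
$$\max_aQ_k(s,a)\le\Phi_k(s)\le V_k(s)+\epsilon. \tag{6}$$
The left inequality follows from $\theta_k\ge Q_k$. The right one is an equality at $k=0$. For the inductive step let $s=s_k$. We have $\Phi_{k+1}(s)\le\Phi_k(s)$. Evaluating the maximum at $\pi_{k+1}$ also gives
$$\Phi_{k+1}(s)\le(1-\alpha)\Phi_k(s)+\alpha(\bar Q_k+\epsilon).$$
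Hence $\Phi_{k+1}(s)\le\tilde V+\epsilon$, where
$$\tilde V=\min\{V_k(s),\ (1-\alpha)V_k(s)+\alpha\bar Q_k\}.$$
Since $V_{k+1}(s)=\max\{0,\tilde V\}$, this proves (6).

By (6), $Z_k\ge0$. By (3), $g\le1$ and $\hat D_{B,k}\le H$, we have $Q_k\ge-\ell H$. So $Z_k\le(\ell+2)H\le\iota H$ on every sample path.

Lemma B.5 and the monotonicity of $q_k$ give
$$Q_k\ge Q_{k+1}\ge\min\{H,q_k-\epsilon\}. \tag{7}$$
Together with (6), this is the first part of (i). The second part follows because $\min\{H,q_k(x)\}\ge P_xV_k-g$ and $g+2\epsilon\le J\le1$.

Next we show by induction that $V_k\ge h-\epsilon$ and that clipping at $0$ has no effect. Initially $V_0=H\ge h$. Let $a^\star$ attain the maximum in (1) at $s=s_k$. The inductive hypothesis gives
$$q_k(s,a^\star)-\epsilon\ge h(s)+J-g-2\epsilon\ge h(s).$$
By (7), $Q_{k+1}(s,a^\star)\ge h(s)$. Thus $\tilde V\ge\Phi_{k+1}(s)-\epsilon\ge h(s)-\epsilon\ge0$, as required.

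It follows that $[V_k(s_k)-\bar Q_k]_+=(V_k(s_k)-V_{k+1}(s_k))/\alpha$, and these terms sum to at most $SH/\alpha$. The mean of $Z_k$ over the draw of $a_k$ is $\epsilon+V_k(s_k)-\bar Q_k$. Lemma B.8(b) and (5) now give
$$\sum_{k<m}Z_k\le2\rho+2HSA/\epsilon+\iota^2H\le3\rho.\qquad\blacksquare$$

### B.2 Critic

**Proposition B.2.** $E^+-E^-\le8\rho+HG$.

*Proof.* We have $e_k=Z_k-\epsilon+Q_{k+1}(x_k)-q_k(x_k)$. Since $Q_{k+1}(x_k)\le\hat Q_k(x_k)$, Lemma B.5 gives
$$[e_k]_+\le Z_k+3\sqrt{\frac{\iota}{N_k(x_k)+1}}+C\iota\sum_{B\ni k}\omega_{B,k}(x_k).$$
The middle terms sum to at most $6\sqrt{SAn\iota}\le\rho$. Therefore
$$E^+\le4\rho+C\iota\sum_{j<\ell}\Omega_j,\qquad\text{where }\ \Omega_j=\sum_{B\text{ of level }j}\ \sum_{k\in B}\omega_{B,k}(x_k). \tag{8}$$

Fix a level $j$. Its decrements are taken over disjoint ranges of steps, so $\sum_BD_B\le H$ pointwise. Consequently
$$\sum_{B,x}\mu_B(x)\le HSA,\qquad\sum_Bb_B\le SH,\qquad\sum_{B,x}\nu_B(x)\le n. \tag{9}$$
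From $\sigma_B^2\le b_B\mu_B$ and $\min\{y,z\}\le\sqrt{yz}$ we get $\omega_{B,k}\le2\sqrt{b_B\mu_B/(\nu_{B,k}+1)}$. By Cauchy–Schwarz and (9), for any $b>0$ the blocks with $b_B\le b$ contribute to $\Omega_j$ at most
$$4\sum_{B,x}\sqrt{b\,\mu_B(x)\nu_B(x)}\le4\sqrt{bHSAn}. \tag{10}$$

*Case 1: $\kappa_2(\epsilon)=H^2SA$.* Here $\iota^3H\sqrt{SAn}\le\rho/\sqrt{c_0}$. Taking $b=H$ in (10) and substituting in (8) gives $E^+\le5\rho$.

*Case 2: $\kappa_2(\epsilon)=HSA+H^3S^3A\epsilon$.* Here
$$\iota^6H^3S^3A\le\rho/c_0. \tag{11}$$
Blocks with $b_B\le1$ contribute at most $4\sqrt{HSAn}$ by (10). Summing over visits and using (9), the other blocks contribute at most
$$HS^2A\iota+2\sum_{B:\,b_B>1}\sum_x\sigma_B(x)\sqrt{\nu_B(x)}.$$

Call $(B,x)$ *fresh* if $\nu_B(x)>N_{u_B}(x)$. In that case the visit count of $x$ grows from some $N$ to at least $2N+1$ between $u_B$ and the end of $B$. These ranges are disjoint within a level, so each $x$ is fresh at most $\ell$ times. By Cauchy–Schwarz, Lemma B.4(i) and (9), the fresh terms of the double sum total at most
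$$\Big(SA\ell\sum_B\sum_{k\in B}\sigma_B^2(x_k)\Big)^{1/2}\le\sqrt{SA\ell\,(3SHF+2Hn)}.$$

In the other terms $\nu_B(x)\le N_{u_B}(x)$. By Cauchy–Schwarz within each block and Lemma B.4(ii), they total at most
$$\sum_{B:\,b_B>1}\Big(SA\sum_{k<u_B}\sigma_B^2(x_k)\Big)^{1/2}\le3\sqrt{SAM}\sum_{B:\,b_B>1}\sqrt{b_B}\le3SH\sqrt{SAM}.$$

Since $F\le M$, we have shown
$$\Omega_j\le C\iota\big(\sqrt{HSAn}+HS^2A+\sqrt{H^2S^3AM}\big).$$
By (5), $M\le H(E^++E^-+2\rho+HG)$. For large $c_0$, (8), (5) and (11) therefore give
$$E^+\le5\rho+\frac C{\sqrt{c_0}}\sqrt{\rho\,(E^++E^-+2\rho+HG)}\le5\rho+\tfrac13(E^++E^-+\rho+HG).$$
Rearranging yields $E^+\le8\rho+\frac12(E^-+HG)$. $\blacksquare$

### B.3 Average Reward

**Proposition B.3.** *For every $u\le m$,* $\ \sum_{k<u}(g-r(x_k))\le\sum_{k<u}e_k+\rho+2HG$.

*Proof.* By the definition of $e_k$,
$$g-r(x_k)-e_k=(P_{x_k}-P^k)V_k+\big(P^kV_k-V_k(s_k')\big)+\big(V_k(s_k')-V_k(s_k)\big).$$
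The first terms sum to at most $n\delta$.

Proposition B.1(i) and (4) give $P^kV_k-V_k(s_k)\le2$. By Lemma B.7, the second terms sum to at most $\rho/4+HG+33H\iota/\epsilon$.

Within a stint $s_k'=s_{k+1}$. So the third terms telescope, up to $H$ per stint and the decreases $V_k(s_{k+1})-V_{k+1}(s_{k+1})$. They sum to at most $HG+SH$. The claim follows from (5). $\blacksquare$

### B.4 Technical Lemmas

**Lemma B.4 (Variance of a decrement).** *For every block $B$,*
$$\text{(i)}\ \ \sum_{k\in B}\sigma_B^2(x_k)\le b_B(3F+2|B|),\qquad\text{(ii)}\ \ \sum_{k<u_B}\sigma_B^2(x_k)\le9b_BM.$$

*Proof.* Write $D=D_B=V_u-V_v$, $b=b_B$ and $d_k=D(s_k)-P_{x_k}D$. Then
$$\sigma_B^2(x_k)=\big(P_{x_k}D^2-D(s_k)^2\big)+\big(D(s_k)^2-(P_{x_k}D)^2\big).$$
The second bracket is at most $2b[d_k]_+$. Applying Lemma B.6 to $D^2$ and using $b\le H$, we get for every interval of steps $\mathcal K$
$$\sum_{k\in\mathcal K}\sigma_B^2(x_k)\le b\Big(F+2\sum_{k\in\mathcal K}[d_k]_+\Big). \tag{12}$$

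(i) Proposition B.1(i) for $V_v$ gives $d_k\le V_u(s_k)-P_{x_k}V_u+1$. The same statement for $V_u$ shows that the right side is nonnegative. By Lemma B.6, $\sum_{k\in B}[d_k]_+\le F+|B|$. Now apply (12).

(ii) Let $k<u$ and $p\in\{u,v\}$. By Proposition B.1(i), $q_p\le q_k$ and $H\ge V_k(s_k)$,
$$e_k(V_p)\ge\min\{H-q_p(x_k),0\}-2\epsilon\ge-[e_k]_--2\epsilon.$$
Since $d_k=e_k(V_u)-e_k(V_v)$, using this for both values of $p$ gives
$$[d_k]_+\le e_k(V_u)+[e_k]_-+2\epsilon.$$
Lemma B.6 and Proposition B.3 give
$$\sum_{k<u}e_k(V_u)\le F+\sum_{k<u}(g-r(x_k))\le F+E^++\rho+2HG.$$
Thus $\sum_{k<u}[d_k]_+\le F+E^++E^-+3\rho+2HG\le4M$. Apply (12) again. $\blacksquare$

**Lemma B.5 (Estimation error).** *With probability at least $1-5SAT^2e^{-\iota}$, for all $k$ and $x$,*
$$-\epsilon\le\hat Q_k(x)-q_k(x)\le\epsilon+3\sqrt{\frac\iota{N_k(x)+1}}+C\iota\sum_{B\ni k}\omega_{B,k}(x).$$

*Proof.* Azuma–Hoeffding for each pair and sample size, together with (4), gives
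$$-\delta\le\hat r_k(x)-r(x)\le\delta+3\sqrt{\iota/(N_k(x)+1)}.$$

Fix $B$ and $x$, condition on the history at the start of $B$, and drop subscripts. We may assume $b>0$. At each visit to $x$ in $B$ put $Y=D(s')-\mu$, and put $Y=0$ at other steps. Then $|Y|\le b$. At a visit, (4) bounds its conditional moments by $|\mathbb EY|\le\delta$ and $\mathbb EY^2\le\sigma^2+b\delta$.

After $\nu\ge1$ visits, $\sum Y^2=\nu\hat\sigma^2+\nu(\bar X-\mu)^2$. Apply Lemma B.8(c) to $\pm Y$ with each $\lambda\in\{2^{-i}/b:1\le i\le\ell\}$. Since $\lambda|\bar X-\mu|\le\frac12$, rearranging gives
$$|\bar X-\mu|\le2\delta+2\lambda\hat\sigma^2+\frac{2\iota}{\lambda\nu}.$$

Take the largest $\lambda$ in the grid that does not exceed $\lambda^\star=\sqrt{\iota/(\nu\hat\sigma^2)}\in[1/(bT),\infty]$. Either $\lambda=1/(2b)$ or $\lambda\ge\lambda^\star/2$. In both cases
$$|\bar X-\mu|\le2\delta+W,\qquad\text{where }W=6\hat\sigma\sqrt{\iota/\nu}+4b\iota/\nu.$$
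Lemma B.8(b) for $Y^2$ gives $\hat\sigma^2\le2\sigma^2+2b\delta+b^2\iota/\nu$. Hence $W\le C(\sigma\sqrt{\iota/\nu}+b\iota/\nu+\delta)$. As $\hat D=[\bar X-W]_+$ and $\mu\ge0$,
$$-2\delta\le\mu-\hat D\le\min\{\mu,\ 2\delta+2W\}\le C\delta+C\iota\,\omega.$$
The outer bounds also hold for $\nu=0$, where $\hat D=0$ and $\omega=\mu$.

By (2) and (3), $\hat Q_k-q_k=\hat r_k-r+\sum_{B\ni k}(\mu_B-\hat D_{B,k})$. The terms in $\delta$ total at most $C\ell\delta\le\epsilon$. There are fewer than $T$ blocks, so we used at most $2SAT+(2\ell+1)SAT\le5SAT^2$ events. $\blacksquare$

**Lemma B.6 (Flow balance).** *With probability at least $1-T^2e^{-\iota}$, for every interval $\mathcal K\subseteq[0,m)$, every $b\ge0$ and every $f:\mathcal S\to[0,b]$,*
$$\Big|\sum_{k\in\mathcal K}\big(f(s_k)-P_{x_k}f\big)\Big|\le bF/H.$$
*In particular, $f$ may depend on the whole trajectory.*

*Proof.* The left side is convex and positively homogeneous in $f$, so it suffices to treat the $2^S$ indicator functions with $b=1$.

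The sum of $f(s_k)-f(s_k')$ telescopes within stints and has absolute value at most $G$. The sum of $(P^k-P_{x_k})f$ has absolute value at most $n\delta/H$. By Azuma–Hoeffding, the sum of $f(s_k')-P^kf$ exceeds $\sqrt{Sn\iota}$ in absolute value with probability at most $2e^{-2S\iota}\le2^{-S}e^{-\iota}$. Take a union bound over functions and intervals. $\blacksquare$

**Lemma B.7 (Markovian noise).** *Let $f_0\ge f_1\ge\cdots$ map $\mathcal S$ to $[0,H]$, with $f_k$ determined before $s_k'$ is drawn. With probability at least $1-3e^{-\iota}$, for every $m$ such that $P^kf_k-f_k(s_k)\le2$ for all $k<m$,*
$$\Big|\sum_{k<m}\big(f_k(s_k')-P^kf_k\big)\Big|\le m\epsilon/4+HG+33H\iota/\epsilon.$$
*This holds for any rule for choosing actions and any amount of drift.*

*Proof.* Let $\varphi_k=H-f_k$ and $\Sigma=\sum_{k<m}\mathrm{Var}_{P^k}(f_k)$. Then
$$\Sigma=\sum_k\big(P^k\varphi_k^2-\varphi_k(s_k')^2\big)+\sum_k\big(\varphi_k(s_k')^2-\varphi_k(s_k)^2\big)+\sum_k\big(\varphi_k(s_k)^2-(P^k\varphi_k)^2\big).$$
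We bound the three sums in turn.

- Since $\mathrm{Var}(\varphi_k^2)\le4H^2\mathrm{Var}(\varphi_k)$, Lemma B.8(a) with $\lambda=1/(8H^2)$ bounds the first by $\Sigma/2+8H^2\iota$.
- Since $\varphi_k$ is nondecreasing in $k$, the second is at most $H^2$ per stint.
- Each term of the third is at most $2H[P^kf_k-f_k(s_k)]_+\le4H$.

Thus $\Sigma\le16H^2\iota+2H^2G+8Hm$. Now apply Lemma B.8(a) to $\pm(f_k(s_k')-P^kf_k)$ with $\lambda=\epsilon/(32H)$. $\blacksquare$

### B.5 Preliminary Lemmas

The next two facts are standard.

**Lemma B.8.** *Let $(Y_k)$ be adapted with $|Y_k|\le c$, and let $\mathbb E_k$ denote expectation given the past. Each of the following holds for all partial sums with probability at least $1-e^{-\iota}$.*

*(a) If $\mathbb E_kY_k=0$ and $0<\lambda\le1/c$, then $\sum Y_k\le\lambda\sum\mathbb E_kY_k^2+\iota/\lambda$.*

*(b) If $Y_k\ge0$, then $\sum Y_k\le2\sum\mathbb E_kY_k+c\iota$.*

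*(c) If $0<\lambda\le1/(2c)$, then $\sum Y_k\le\sum\mathbb E_kY_k+\lambda\sum Y_k^2+\iota/\lambda$.*

*Proof.* Use, respectively, $e^y\le1+y+y^2$ for $y\le1$, $e^y\le1+2y$ for $0\le y\le1$, and $e^{y-y^2}\le1+y$ for $y\ge-\frac12$. They show that
$$e^{\sum(\lambda Y_k-\lambda^2\mathbb E_kY_k^2)},\qquad e^{\sum(Y_k-2\mathbb E_kY_k)/c},\qquad e^{\sum(\lambda Y_k-\lambda^2Y_k^2-\lambda\mathbb E_kY_k)}$$
are supermartingales. Apply Ville's maximal inequality. $\blacksquare$

**Lemma B.9.** *If $t,t'$ lie in an interval $I$, then for every $x=(s,a)$,*
$$r_{t'}(x)+P_{t',x}h_t-h_t(s)\le J_t^\star+\Delta(I).$$
*Moreover, $|J_{t'}^\star-J_t^\star|\le\Delta(I)$.*

*Proof.* The first claim follows from (1) and the triangle inequality. For the second, let $s$ maximize $h_{t'}-h_t$, and let $x=(s,a)$ attain the maximum in (1) at time $t'$. Then
$$J_{t'}^\star=r_{t'}(x)+P_{t',x}h_{t'}-h_{t'}(s)\le r_{t'}(x)+P_{t',x}h_t-h_t(s)\le J_t^\star+\Delta(I).$$
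Exchange $t$ and $t'$ for the other direction. $\blacksquare$

## Appendix C Unknown Variation Budgets: NS-T-NAC

Let $\delta_j=\epsilon_j/(c_0\iota)$. For either tuning, $\kappa(\epsilon)$ is nondecreasing and $\kappa(\epsilon)/\epsilon$ is nonincreasing in $\epsilon$. Since $(4/3)^2<2$,
$$n_i\le n_{i+1}\le2n_i,\qquad n_jw_j\le2n_iw_i\quad(j\le i). \tag{13}$$
We also use the following facts.

- An epoch that reaches phase $i\ge1$ has length at least $n_{i-1}\ge n_i/2$. As $n_{i-1}\ge(16/9)^{i-1}$, only scales below $\iota$ occur.
- The intervals $[U_i-w_i,U_i]$ of an epoch are nested and lie in $[0,1]$.
- Any two windows of a phase are nested or disjoint.

We identify an epoch $\mathcal E$ or a phase $\mathcal P$ with the times it actually occupies. A window $W\subseteq[T]$ of scale $j<i$ in phase $i$ is *revealing* if
$$\Delta(W)\le\delta_j\qquad\text{and}\qquad J^\star_{\min W}\ge U_i+2w_j.$$

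Fix a comparison scale $i_*\ge0$, used only in the analysis, with parameters $w_*,n_*,\delta_*$. Partition $[T]$ into as few *segments* of variation at most $\delta_*$ as possible. Their number satisfies $K\le\min\{L,\,1+\Delta/\delta_*\}$. A *piece* is a nonempty intersection of a phase and a segment.

**Proof of Theorem 6.1.** We work on the event of Lemma C.1. Its complement adds at most $1$ to the expected regret.

Let $i(\mathcal E)$ be the last phase of epoch $\mathcal E$. If $i(\mathcal E)\le i_*$ and $\mathcal E$ ends in a restart, Lemma C.3 gives $\Delta(\mathcal E)>\delta_*$. Such an epoch crosses a boundary between segments. So at most $K$ epochs, including the final one, have $i(\mathcal E)\le i_*$. Every other epoch has $n_{i(\mathcal E)}w_{i(\mathcal E)}\le2w_*|\mathcal E|$. With (13), this gives
$$\sum_{\mathcal E}\big(n_{i(\mathcal E)}w_{i(\mathcal E)}+n_*w_*\big)\le3Kn_*w_*+6w_*T=:\Gamma. \tag{14}$$

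Sum Lemma C.4 over all phases. An epoch has at most $\iota$ phases, and the number of pieces is at most $K$ plus the number of phases. By (13) and (14), the first three terms of that lemma total $\tilde O(\Gamma)$.

For the last term, note that $n_jw_j^2\lesssim\kappa(\epsilon_j)$. If $\kappa=\kappa_1$, then $\kappa(\epsilon_j)/w_i\le n_iw_i$, so this term also totals $\tilde O(\Gamma)$.

If $\kappa=\kappa_2$, then
$$\kappa_2(\epsilon_j)\le HSA+\min\{H^2SA,\ H^3S^3A\epsilon_j\}\le HSA+\sqrt{H^5S^4A^2\epsilon_j}.$$
Again $HSA/w_i\le n_iw_i$. The indices in the sum satisfy $\epsilon_j\lesssim\Delta(\mathcal E)$, and $i\ge1$ gives $1/w_i\le\sqrt{n_i/(HSA)}\le\sqrt{2|\mathcal E|/(HSA)}$. By Cauchy–Schwarz, the remaining contribution is
$$\lesssim\sum_{\mathcal E}H^2\sqrt{S^3A\,\Delta(\mathcal E)\,|\mathcal E|}\le H^2\sqrt{S^3A\Delta T}.$$

Given $w\in(0,1]$, choose $i_*$ with $w_*\in(3w/4,w]$. We obtain
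$$\sum_t(J_t^\star-R_t)\lesssim wT+\min\Big\{L,\ 1+\frac\Delta w\Big\}\frac{\kappa(w)}w+\begin{cases}0&\text{in (a)},\\H^2\sqrt{S^3A\Delta T}&\text{in (b)}.\end{cases}$$
For $w>1$ this holds trivially.

For (a), take $w=\sqrt{H^2SAL/T}$, or the larger of $\sqrt{H^2SA/T}$ and $(H^2SA\Delta/T)^{1/3}$.

For (b), use $\kappa_2(w)/w\le HSA/w+H^3S^3A$ and take
$$w=\max\Big\{\sqrt{HSA/T},\ (HSA\Delta/T)^{1/3},\ \sqrt{H^3S^3A\Delta/T}\Big\}.\qquad\blacksquare$$

**Lemma C.1.** *With probability at least $1-1/T$, all of the following hold.*

1. *No copy of scale $j$, started at $t_0$ with target at most $J^\star_{t_0}-2\epsilon_j$, quits at a time $t$ with $\Delta([t_0,t])\le\delta_j$.*
2. *For $j<\iota$, every interval $W\subseteq[T]$ of length $n_j$ with $\Delta(W)\le\epsilon_j$ has $\sum_{t\in W}R_t\le n_j(J^\star_{\min W}+2\epsilon_j)$.*
3. *In each phase $i$ and for $j'<j\le i$, every window of scale $j$ contains at most $2(w_i/w_{j'})(n_j/n_{j'})+\iota$ probes of scale $j'$.*
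4. *In each phase $i$ and for $j<i$, if there are at least $\lceil\iota w_j/w_i\rceil$ revealing windows of scale $j$, a probe is scheduled in one of the first $\lceil\iota w_j/w_i\rceil$ of them.*

*Proof.* For item 1, apply Theorem 5.2 to each of the at most $T(\iota+1)$ copies. Take $I$ to be the longest initial part of its window that lies in $[T]$ and has variation at most $\delta_j$.

For item 2, let $h=h_{\min W}$ and $J=J^\star_{\min W}$. Summing Lemma B.9 over $W$ gives
$$\sum_{t\in W}r_t(s_t,a_t)\le n_j(J+\epsilon_j)+H+\sum_{t\in W}\big(h(s_{t+1})-P_{t,(s_t,a_t)}h\big).$$
Lemma B.9 also verifies the hypothesis of Lemma B.7 for $f_k=h$, with one stint. So the last sum is at most $n_j\epsilon_j/4+H+33H\iota/\epsilon_j$. By Azuma–Hoeffding, reward noise adds at most $\sqrt{n_j\iota}$. The claim follows from (5), with failure probability at most $4e^{-\iota}$ per interval.

For items 3 and 4, regard all coins of a phase as drawn at its start. The set of revealing windows depends only on the starting time, $i$, $U_i$ and the fixed sequence of MDPs. It is therefore determined before the coins are drawn. Item 3 is Lemma B.8(b). Item 4 follows from $(1-p)^{\iota/p}\le e^{-\iota}$ with $p=w_i/w_j$.

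The total failure probability is at most $T(\iota+1)(2SAT)^{-5}+(5T\iota+T^2\iota^2)e^{-\iota}\le1/T$. $\blacksquare$

The remaining lemmas are stated on this event.

**Lemma C.2.** *Let $W$ be a window of scale $j\le i$ in phase $i$. Consider the copies of scale at most $j$ whose windows lie in $W$.*

*(i) At any time, the positive parts of their deficits sum to at most $n_jw_j/6$.*

*(ii) If a test or probe of scale $j$ with window $W$ and target $g$ survives, and $\Delta(W)\le\epsilon_j$, then $J^\star_{\min W}\ge g-w_j/6-2\epsilon_j$.*

*Proof.* Targets are at most $2$. By the quitting rule, a copy of scale $j'$ with $G$ stints therefore has deficit at most $10n_{j'}\epsilon_{j'}+3HG+2$.

Each stint other than a copy's last ends because a probe of smaller scale starts. That probe is among the copies considered, and its start ends at most one stint. So there are at most twice as many stints as copies. Since $n_{j'}\epsilon_{j'}\ge8H$, the sum in (i) is at most $11$ times the sum of $n_{j'}\epsilon_{j'}$ over the copies. By Lemma C.1(3) and (13), the latter sum is at most
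$$2n_j\epsilon_j+\sum_{j'<j}\big(2n_j\epsilon_i+\iota\,n_{j'}\epsilon_{j'}\big)\le6\iota^2n_j\epsilon_j.$$
Finally, $66\iota^2\epsilon_j\le w_j/6$, which proves (i).

In (ii), every step of $W$ is taken by the surviving copy or by a probe of smaller scale. All of these have target at least $g$. By (i), the average reward over $W$ is at least $g-w_j/6$. Apply Lemma C.1(2). $\blacksquare$

**Lemma C.3.** *Suppose that epoch $\mathcal E$ reaches phase $i$ and that $\Delta(\mathcal E)\le\delta_i$. Then $J:=J^\star_{\min\mathcal E}$ lies in $[U_i-w_i,U_i]$, and there is no restart in phase $i$.*

*Proof.* By Lemma B.9, all optimal gains in $\mathcal E$ are within $\epsilon_i$ of $J$. We show $J\in[U_j-w_j,U_j]$ by induction on $j\le i$. This is clear for $j=0$. For the step from $j<i$ to $j+1$ there are two cases.

- If the test quit, Lemma C.1(1) gives $J<U_j-w_j/2+3\epsilon_j\le U_{j+1}$. The lower endpoint is unchanged.
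- If the test survived, Lemma C.2(ii) gives $J\ge U_j-2w_j/3-3\epsilon_j\ge U_{j+1}-w_{j+1}$. The upper endpoint is unchanged.

In phase $i$, the base has target at most $J-w_i\le J-3\epsilon_i$. By Lemma C.1(1) it does not quit. A surviving probe of scale $j$ would give $J\ge U_i+5w_j/6-3\epsilon_j>U_i$ by Lemma C.2(ii), a contradiction. $\blacksquare$

**Lemma C.4.** *If $\mathcal P$ is phase $i$ of epoch $\mathcal E$ and consists of $K_{\mathcal P}$ pieces, then*
$$\sum_{t\in\mathcal P}(J_t^\star-R_t)\le7n_iw_i+4w_*|\mathcal P|+16K_{\mathcal P}n_*w_*+8\iota\sum_{j<i:\ \delta_j<\Delta(\mathcal E)}\frac{n_jw_j^2}{w_i}.$$

*Proof.* All targets are at least $U_i-2w_i$, so Lemma C.2(i) gives $\sum_{t\in\mathcal P}(U_i-R_t)\le3n_iw_i$. It remains to bound $\sum_{t\in\mathcal P}(J_t^\star-U_i)$.

Let $Y_j$ be the number of revealing windows of scale $j$ contained in $\mathcal P$. A probe in such a window survives by Lemma C.1(1), and so ends the phase. By Lemma C.1(4),
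$$Y_j\le\lceil\iota w_j/w_i\rceil\le2\iota w_j/w_i.$$
Moreover, $Y_j=0$ if $\Delta(\mathcal E)\le\delta_j$. Indeed, Lemma C.3 for phase $j$ and the nesting of the intervals then give $J_t^\star\le U_j+\epsilon_j<U_i+2w_j$ throughout $\mathcal E$.

Fix a piece $I$ and let $\gamma=\min_{t\in I}J_t^\star-U_i\le1$. By Lemma B.9, $J_t^\star-U_i\le\gamma+w_*$ on $I$. If $\gamma<3\max\{w_i,w_*\}$, the piece contributes at most $4(w_i+w_*)|I|$.

Otherwise let $j$ be the least index with $2w_j\le\gamma$. Then $j\ge1$ and $\gamma<2w_{j-1}<3w_j$, so $j<\min\{i,i_*\}$. Every window of scale $j$ inside $I$ is revealing. If there are $y$ of them, then $|I|\le(y+2)n_j$. By (13), the piece contributes at most
$$4w_j|I|\le4y\,n_jw_j+16n_*w_*.$$
Sum over the pieces and use the bounds on $Y_j$. $\blacksquare$

## Appendix D Lower Bound

**Proof of Theorem 6.2.** We adapt the two-state construction of Jaksch et al. (2010). Set
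$$p=\frac1H,\qquad\varepsilon=\Big(\frac{H^2SA\Delta_T}{576\,T}\Big)^{1/3}\le1,\qquad W=\Big\lceil\frac{HSA}{288\,\varepsilon^2}\Big\rceil.$$

*The instance.* A state is $(y,z)\in[S/2]\times\{0,1\}$, and its reward is $z$. The coordinates $y_t$ are independent and uniform, and $z_0=0$. The coordinate $z$ moves from $1$ to $0$ with probability $p$. It moves from $0$ to $1$ with probability $p(1+\varepsilon)$ under a special action $a^\star(y)$, and with probability $p$ otherwise. The special actions are redrawn uniformly and independently every $W$ steps. The variation is at most $2p\varepsilon T/W\le\Delta_T$.

Under a stationary policy, after the first step $z$ is a two-state chain with flip probabilities $p$ and $p'\in[p,2p]$. This gives the stated mixing bound. The stationary probability of $z=0$ lies in $[\frac13,\frac12]$, which gives the ratio bound.

*Regret.* Equation (1) holds at all times with
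$$J^\star=\frac{1+\varepsilon}{2+\varepsilon},\qquad h(y,z)=1+\frac{Hz}{2+\varepsilon}\in[1,H].$$
A non-special action at $z=0$ falls short of the maximum in (1) by $\varepsilon/(2+\varepsilon)\ge\varepsilon/3$. Telescoping $h$ and using $h(s_T)\ge h(s_0)$,
$$\text{Dyn-Reg}(T)\ge\frac\varepsilon3\sum_t\mathbb P(z_t=0,\ a_t\text{ is not special}).$$

*Information.* Fix $t$, $y$ and all special actions except the current $a^\star(y)$. Let $\mathbb P_a$ be the law of the history up to $a_t$, given $y_t=y$, when $a^\star(y)=a$. Let $\mathbb P_0$ be the same law when $y$ has no special action in the current period. Conditioning on $y_t$ affects neither $z_t$ nor the earlier history.

The Bernoulli divergence satisfies $\mathrm{kl}(p,p(1+\varepsilon))\le2p\varepsilon^2$. The expected number of earlier visits to $y$ in this period is at most $2(W-1)/S$. By the chain rule,
$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{4(W-1)p\varepsilon^2}{SA}\le\frac1{72}.$$
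Also $\mathbb P_0(z_{i+1}=1)\le2p+(1-3p)\mathbb P_0(z_i=1)$ for $i<t$, so $\mathbb P_0(z_t=0)\ge\frac13$ by induction. The inequalities of Pinsker and Jensen give
$$\frac1A\sum_a\mathbb P_a(z_t=0,\ a_t\ne a)\ge\frac13\Big(1-\frac1A\Big)-\frac1{12}\ge\frac1{12}.$$

The regret averaged over the special actions is therefore at least $\varepsilon T/36$, and some fixed choice of them attains this. Substituting $\varepsilon$ completes the proof. $\blacksquare$
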